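\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\vol}{\operatorname{vol}}

\title{Learning Density Rankings and Level Sets from\\ Extended Isolation Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the extended isolation forest, which isolates points by randomly oriented hyperplanes, learns from a large sample. We first show that its random cells forget the data at larger scales. We then show that its score, up to a common shift, converges to a multiple of the log-density plus a function of the support alone. Fully grown forests therefore rank consistently for every bounded, positive, continuous density on $\R^d$, with no condition on the tails. The usual height limit yields the same ranking when all moments are finite. When cuts are uniform over the projected data, the whole space is the only support equal to the closure of its interior on which consistency always holds. Finally, mixing a vanishing fraction of noise points into each tree removes the dependence on the support.
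\end{abstract}

\section{Introduction}

An anomaly detector uses a nominal sample to order points from typical to atypical. The natural target is the order given by the nominal density $f$, because its upper level sets enclose a prescribed probability in the least volume \cite{SN}. The isolation forest \cite{LTZ} makes no attempt to estimate $f$. It cuts a subsample at random until the points are alone, and scores a query by its average depth $\hat h$. Axis-parallel cuts leave visible bands in this score, and the extended isolation forest \cite{HKB} uses randomly oriented hyperplanes to remove them. The evidence in its favor is empirical. To our knowledge, whether it orders points by density, even in the limit, has been open in every dimension $d\ge2$.

We answer this question for both standard ways of placing the hyperplane: through a uniform point of the bounding box \cite{HKB}, and uniformly over the range of the projected data \cite{LBST}. We prove that
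\[
\hat h(x)-\hat h(y)\ \longrightarrow\ \kappa\log\frac{f(x)}{f(y)}+G_S(x)-G_S(y),
\]
where $\kappa>0$ is a constant and $G_S$ depends only on the support $S$. The support may be unbounded and irregular, and the tails may be arbitrarily heavy. When $S=\R^d$ the function $G_S$ is constant, so the forest recovers all minimum volume sets. Otherwise the ranking can be wrong. Under both rules, well separated clusters are ranked by mass rather than density. Under the second rule, $G_S$ is unbounded below whenever $S\ne\R^d$ is the closure of its interior. Replacing about $\sqrt m$ of the $m$ points of each tree by Gaussian noise repairs this.

Earlier theory centers on axis-parallel trees. Morales et al.\ \cite{MRR} prove convergence in the number of trees for a fixed sample. Pelletier \cite{Pel} finds the large sample limit of the normalized score and shows that it detects the support. Closest to our work are two results for $d=1$. Zheng et al.\ \cite{Zheng} compute the expected depth exactly and identify a density term and a position term. Jain et al.\ \cite{JST} compute the additive constants on compact supports and study the fluctuations of score differences. Zheng et al.\ list the extended forest among the variants that remain to be understood.

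Oblique cells are random polytopes, and no formula for their depth is available. For the related STIT tessellations \cite{NW}, restriction to a window gives a process of the same kind, but the trees considered here lack this property. We use a coupling in which $d+1$ cuts enclose the query in a fresh simplex. Such encapsulation was used for STIT tessellations by Mart\'inez and Nagel \cite{MN}. Our version applies to arbitrary bounded sets, which is what lets us dispense with assumptions on tails and support. Our bound on the decay of cell diameters adapts the covering argument of Dasgupta and Freund \cite{DF}.

Section 2 defines the forest. Section 3 constructs a renormalized depth for infinite sets. Section 4 proves the limit theorem, and Section 5 extends it to height-limited trees. Section 6 studies the support term. Section 7 gives the repaired algorithm and its consistency.

\section{Problem Setting \& Notation}

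Let $d\ge2$, and let $X_1,\dots,X_n$ be independent with law $P$, bounded density $f$ and support $S$. We take $f=0$ off $S$. The $p$-value of a test point $\eta$ is
\[
p(\eta)=P\{x: f(x)\le f(\eta)\}.
\]
If $f(X_1)$ has no atoms, then $\{p\ge\alpha\}$ has minimum volume among sets of probability $1-\alpha$. We write $B(x,r)$ for the open ball, $\bar B(x,r)$ for its closure, and $D(K)$ for the diameter of $K$.

\begin{defn}
A point $x$ is \emph{regular} if $f$ is bounded away from zero near $x$, and the average of $|f-f(x)|$ over $B(x,r)$ tends to $0$ with $r$.
\end{defn}

Every continuity point with $f(x)>0$ is regular.

\begin{defn}
Let $K$ be a bounded set with at least two points. A \emph{cut} of $K$ is the hyperplane $\{w:\theta\cdot w=b\}$, where $\theta$ is uniform on the unit sphere and the offset $b$ follows one of two rules.
\begin{itemize}
\item \emph{Box rule} \cite{HKB}: $b=\theta\cdot U$, with $U$ uniform on the axis-parallel bounding box of $K$.
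\item \emph{Range rule} \cite{LBST}: $b$ is uniform on $I_\theta(K)=[\inf_{w\in K}\theta\cdot w,\ \sup_{w\in K}\theta\cdot w]$.
\end{itemize}
The law of $(\theta,b)$ is denoted by $\mu_K$.
\end{defn}

Both rules commute with translations, dilations and point reflections. Results hold for both unless we say otherwise.

A tree on a finite set $A$ cuts $A$ and recurses on the two sides, until a node holds at most one point. Let $h(x)$ be the depth of the leaf containing $x$, and let $V(x;A)$ be its expectation given $A$. The forest grows $N$ trees on independently chosen uniform subsamples of size $m$, and $\hat h(x)$ is the average of their depths. As $n\to\infty$ we assume
\begin{equation}\label{regime}
m\to\infty,\qquad m/n\to0,\qquad N/\log^2m\to\infty .
\end{equation}
Positive constants $c,C$ may change from line to line. In Section 3 they depend only on $d$. Later they may also depend on $f$ and on the query points and their neighborhoods.

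\section{The Renormalized Depth}

\subsection{The Chain of Nodes}

Fix a query $x$ and a bounded set $K_0=K$, finite or not. Draw a cut from $\mu_{K_t}$, and let $K_{t+1}$ be the part of $K_t$ strictly on the side of $x$. The chain stops when at most one point is left. The \emph{cell} at time $t$ is the intersection of the open half-spaces chosen so far. Put $D_t=D(K_t)$ and $T_r=\min\{t:D_t\le r\}$.

\begin{lem}\label{cut}
Let $D=D(K)>0$.
\begin{enumerate}
\item[(a)] The cut meets a given ball of radius $s$ with probability at most $C(s/D)^{1/2}$.
\item[(b)] If $K'\subset K$ and every point of $K$ is within $s$ of $K'$, then $\TV(\mu_K,\mu_{K'})\le C(s/D)^{1/2}$. The left side is read as $1$ when $K'$ has fewer than two points.
\item[(c)] Given $\theta$, the offset is supported on an interval $J=J_\theta(K)\supset I_\theta(K)$ with $|J|\le\sqrt d\,D$. Its density is at least $\xi^d/|J|$ at points of $J$ that are at least $\xi|J|$ from both ends.
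\end{enumerate}
\end{lem}

\begin{proof}
Given $\theta$, the offset is a sum of at most $d$ independent uniform variables, whose ranges have total length $|J|\le\sqrt dD$. Its density is thus symmetric and unimodal. It lies within $\xi|J|$ of a given end of $J$ with probability at least $\xi^d$, and (c) follows.

The longest summand has range at least $|J|/d$, so the density is at most $d/|J|$. Given $\theta$, the probability in (a) is therefore at most $Cs/|J|$.

For (b) we may assume $K'$ has two points, since otherwise $s\ge D/2$. Couple every summand except the longest monotonically with its counterpart for $K'$. Given these, the two offsets are uniform on intervals whose endpoints differ by at most $\sqrt d\,s$, and the first interval has length at least $|J|/d$. Given $\theta$, the distance is again at most $Cs/|J|$.

Finally, $|J|\ge D|\theta\cdot e|$, where $e$ is the direction of a diameter of the closure of $K$. Since $\p(|\theta\cdot e|\le u)\le Cu$, we have $\E\min(1,v/|\theta\cdot e|)\le C\sqrt v$. This proves (a) and (b).
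\end{proof}

\begin{lem}\label{shrink}
There is $t_0=t_0(d)$ such that $\p(D_{t_0}\le D_0/2)\ge1/2$ for all $K$ and $x$.
\end{lem}

\begin{proof}
Partition $K$ into at most $C$ pieces of diameter at most $D_0/32$. Consider two pieces that contain points more than $D_0/2$ apart. If $K_t$ meets them at $v$ and $w$, then $|v-w|\ge7D_0/16$. With probability at least $c$ we have $|\theta\cdot(v-w)|\ge D_0/4$. By Lemma \ref{cut}(c), the offset then falls in the middle half of the interval between $\theta\cdot v$ and $\theta\cdot w$ with probability at least $c$. Such a cut separates the two pieces. Hence $K_t$ meets both with probability at most $(1-c)^t$, and a union bound over pairs finishes the proof.
\end{proof}

The number of times $t$ with $r<D_t\le2r$ is therefore dominated by $t_0$ times a geometric variable. Summing over dyadic scales, and using Lemma \ref{cut}(a), gives
\begin{gather}
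\E\big[\#\{t:r<D_t\le2r\}^2\big]\le C,\qquad \|T_r\|_2\le C\big(1+\log^+(D_0/r)\big),\label{time}\\
\p(\text{one of the first $T_r$ cuts meets a given ball of radius } s)\le C(s/r)^{1/2}.\label{miss}
\end{gather}
A finite set loses a point whenever its diameter halves, so also $V(x;A)\le C|A|$.

\subsection{Forgetting the Large Scales}

\begin{lem}\label{couple}
There is $\beta=\beta(d)>0$ with the following property. Let $K,K'$ be bounded neighborhoods of $x$ that agree on $B(x,R)$. Their chains can be coupled so that $K_\tau=K'_{\tau'}$ for some finite randomized stopping times $\tau,\tau'$. For every $s\le R$, the probability that a cut made up to these times meets $B(x,s)$ is at most $C(s/R)^\beta$.
\end{lem}

\begin{proof}
Take $x=0$. We proceed in rounds. At the start of a round, let $\rho$ be the minimum of $R$ and the distances from $0$ to all cuts made so far. The two nodes agree on $B(0,\rho)$.

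First run the chains independently until each has diameter at most $L\rho$. By \eqref{miss}, we can fix $L=L(d)\ge1$ so that with probability at least $1/2$ no cut meets $B(0,\rho)$. If one does, the round fails.

Otherwise we try to enclose the origin. Let $\nu$ be the law of a cut with $\theta$ uniform and $b$ uniform on $(\gamma\rho,2\gamma\rho)$. Choose $\gamma=\gamma(d)\in(0,1)$ so that
\begin{equation}\label{simplex}
\{w:\theta_i\cdot w<2\gamma\rho\text{ for }i=1,\dots,d+1\}\subset B(0,\rho)
\end{equation}
whenever the $\theta_i$ are close to the vertices of a regular simplex. Independent directions satisfy this with probability $p_0>0$.

Each chain now makes $d+1$ \emph{lazy moves}. In a lazy move, a node of diameter at most $\gamma\rho$ waits. Any other node waits or takes a step, with probability $1/2$ each. For a node $H$, call a cut drawn from $\nu$ \emph{idle} if $D(H)\le\gamma\rho$ or $b\notin J_\theta(H)$. Since $0\in H$, an idle cut leaves $H$ unchanged. Call the cut \emph{bad} if it is not idle and $b$ is within $\xi|J_\theta(H)|$ of an end of $J_\theta(H)$. This has probability at most $2\xi\sqrt dL/\gamma$, which we make at most $p_0/(4d+4)$ by choosing $\xi=\xi(d)$.

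On cuts that are neither idle nor bad, Lemma \ref{cut}(c) gives $\mu_H\ge2c_1\nu$ for some $c_1=c_1(d)\in(0,1/2]$. So the law of a lazy move dominates $c_1$ times the restriction of $\nu$ to cuts that are not bad, where an idle cut is read as waiting.

Apply the same $d+1$ independent cuts from $\nu$ to both nodes. With probability at least $p_0/2$, \eqref{simplex} holds and no cut is bad for either node to which it is applied. The resulting nodes are then equal. By the domination above, the two sequences of lazy moves can be coupled to end in the same node with probability at least $c_1^{d+1}p_0/2$. For each chain, reveal its own moves one at a time, and those of the other chain at the end of each stage. Every step then has the correct conditional law, and the end of the first successful round is a randomized stopping time.

Each round succeeds with conditional probability at least some $p_1(d)>0$. All its cuts are made at nodes of diameter above $\gamma\rho$. By \eqref{miss}, the next radius $\rho'$ satisfies $\p(\rho'<u\rho)\le C\sqrt u$. Hence $\E(\rho/\rho')^{2\beta}\to1$ uniformly as $\beta\to0$. For small $\beta$, the Cauchy--Schwarz inequality gives $\E[(\rho/\rho')^\beta;\text{ failure}]\le q<1$. The radius $\rho_*$ after the successful round thus satisfies $\E(R/\rho_*)^\beta\le C\sum_jq^j$. Markov's inequality completes the proof.
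\end{proof}

\begin{prop}\label{G}
There are $\kappa>0$ and a law $\Lambda$ on convex subsets of $\bar B(0,1)$, depending only on $d$ and the rule, such that the following holds. If $K$ is bounded and contains $B(x,\rho)$, then
\[
G(x;K):=\lim_{r\to0}\big(\E T_r-\kappa d\log(1/r)\big)
\]
exists, and for $r\le\rho$,
\begin{equation}\label{renew}
\big|\E T_r-\kappa d\log(1/r)-G(x;K)\big|+\TV\Big(\mathrm{law}\Big(\frac{K_{T_r}-x}{r}\Big),\Lambda\Big)\le C(r/\rho)^{\beta/2}.
\end{equation}
Moreover, for $u>0$, and for $\sigma=1$ or $\sigma=T_s$,
\begin{gather}
G(ux;uK)=G(x;K)+\kappa d\log u,\label{scale}\\
|G(x;K)-\kappa d\log\rho|\le C\big(1+\log(D(K)/\rho)\big),\label{size}\\
G(x;K)=\E\big[\sigma+G(x;K_\sigma)\big].\label{harm}
\end{gather}
\end{prop}

\begin{proof}
Take $x=0$, and let $K'$ also contain $B(0,\rho)$. Couple the chains by Lemma \ref{couple}, and run them together once they meet. Except with probability $C(r/\rho)^\beta$, they meet in a node containing $B(0,r)$. They then have the same node at their respective times $T_r$, and the same value of $T_{r/u}-T_r$ for all $u\ge1$. By \eqref{time} and the Cauchy--Schwarz inequality,
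\begin{equation}\label{incr}
\big|\E_K(T_{r/u}-T_r)-\E_{K'}(T_{r/u}-T_r)\big|\le C(1+\log u)(r/\rho)^{\beta/2}.
\end{equation}
Apply this with $r=1$ to large balls. As $R\to\infty$, for the chain started at $B(0,R)$, the law of the node at time $T_1$ is Cauchy in total variation and $\E(T_{1/u}-T_1)$ is Cauchy. Call the limits $\Lambda$ and $a(u)$. Dilation gives $a(uv)=a(u)+a(v)$, and $a\ge0$, so $a(u)=\kappa d\log u$ for some $\kappa\ge0$.

Now let $K'$ be an ever larger ball. This gives the total variation bound in \eqref{renew}, and replaces the second expectation in \eqref{incr} by $\kappa d\log u$. Summing over successive scales with $u\le2$ proves that $G$ exists and gives the rest of \eqref{renew}. Every node is a neighborhood of $0$, so $T_r\to\infty$ as $r\to0$. This forces $\kappa>0$.

Equation \eqref{scale} is immediate. Taking $r=\rho$ in \eqref{renew} and using \eqref{time} gives \eqref{size}. For small $r$ the Markov property gives $\E_KT_r=\E[\sigma+\E_{K_\sigma}T_r]$. Let $\rho_\sigma$ be the minimum of $\rho$ and the distances from $0$ to the first $\sigma$ cuts. By \eqref{time}, \eqref{renew} and \eqref{size},
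\[
|\E_{K_\sigma}T_r-\kappa d\log(1/r)|\le C(1+|\log D_0|+|\log\rho_\sigma|)\qquad\text{for all }r\le D_0 .
\]
This is integrable by Lemma \ref{cut}(a) or \eqref{miss}, and dominated convergence yields \eqref{harm}.
\end{proof}

\section{Scores Based on Oblique Cuts and Their Limit}

\subsection{The Limiting Score}

With heavy tails, a tree can spend most of its depth removing distant points. That cost is shared by all queries in a bounded region, so we study differences of scores. These determine the ranking.

\begin{thm}\label{main}
For every closed set $S$ there is a function $G_S$ on its interior, defined up to an additive constant by
\begin{equation}\label{GS}
G_S(x)-G_S(y)=\lim_{R\to\infty}\big[G(x;S\cap B(0,R))-G(y;S\cap B(0,R))\big].
\end{equation}
Let $f$ be any bounded density with support $S$, and let $x,y$ be regular. Under \eqref{regime},
\[
\hat h(x)-\hat h(y)\longrightarrow\kappa\log\frac{f(x)}{f(y)}+G_S(x)-G_S(y)\qquad\text{in probability.}
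\]
If $S=\R^d$, then $G_S$ is constant.
\end{thm}

\subsection{Theory: A Proof of Convergence}

Fix $\delta>0$, and put $Q_x=B(x,\delta)$ and $Q_y=B(y,\delta)$. For a bounded set $A$, define
\[
F(A)=G(x;A\cup Q_x)-G(y;A\cup Q_y).
\]
The argument has three parts, with one lemma for each.
\begin{enumerate}
\item The quantity $F(A)$ is bounded, and hardly depends on distant parts of $A$.
\item When $A$ is a growing sample, $F(A)$ tends to $G_S(x)-G_S(y)$.
\item The mean depth $V(x;A)$ equals $G(x;A\cup Q_x)+\kappa\log(mf(x))$, up to a universal constant and noise that subsampling averages out.
\end{enumerate}

\begin{lem}\label{local}
We have $\sup_A|F(A)|\le C$, where $C$ depends only on $d$ and an upper bound for $|x-y|/\delta$. Moreover, $|F(A)-F(A')|\to0$ as $R\to\infty$, uniformly over bounded sets $A,A'$ that agree on $B(x,R)$.
\end{lem}

\begin{proof}
Translate and dilate so that $x=0$ and $Q_x\cup Q_y\subset B:=B(0,1)$. Run the chain of $K=A\cup B$. Let $A_t$ be the part of $A$ in the cell, and let $\zeta$ be the index of the first cut that meets $B$. We claim that, with $D=D(K)\ge2$,
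\begin{equation}\label{onestep}
\big|F(A)-\E[F(A_1);\zeta>1]\big|\le CD^{-1/5}.
\end{equation}
By \eqref{harm}, $G(x;A\cup Q_x)=1+\int g\,d\mu_{A\cup Q_x}$, where $g$ is the value of $G(x;\cdot)$ after the cut. By \eqref{size} and Lemma \ref{cut}(a), $g$ has $L^2$ norm at most $C\log D$. Since $D(A\cup Q_x)\ge cD$, cuts meeting $B$ have probability at most $CD^{-1/2}$. They contribute at most $CD^{-1/4}\log D$. On the other cuts, $g=G(x;A_1\cup Q_x)$ and $|g|\le C\log D$. There we may replace $\mu_{A\cup Q_x}$ by $\mu_K$ at a cost of $CD^{-1/2}\log D$, by Lemma \ref{cut}(b). The same holds for $y$, and subtracting proves \eqref{onestep}.

Sum \eqref{onestep} along the chain and use \eqref{time}. For $r\ge1$ and any randomized stopping time $\sigma\le T_r$,
\begin{equation}\label{dynkin}
\big|F(A)-\E[F(A_\sigma);\sigma<\zeta]\big|\le Cr^{-1/5}.
\end{equation}
Optional stopping is legitimate because $|F(A_t)|\le C\log D$. Since $\zeta\le T_1$, the choice $\sigma=T_1$ gives $|F(A)|\le C$.

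Now couple the chains of $A\cup B$ and $A'\cup B$ by Lemma \ref{couple}. Put $r=\sqrt R$, and apply \eqref{dynkin} to each chain, stopped at the earlier of its meeting time and $T_r$. Except with probability $CR^{-\beta/2}$, they meet before any cut touches $B(0,r)$, and then $A_\tau=A'_{\tau'}$. As $F$ is bounded, $|F(A)-F(A')|\le CR^{-1/10}+CR^{-\beta/2}$.
\end{proof}

Taking $\delta$ small enough that $Q_x\cup Q_y\subset S$ shows that the limit \eqref{GS} exists. If $S=\R^d$, we may compute it along balls centered at $(x+y)/2$. Reflection in this center exchanges $x$ and $y$, so the limit is $0$.

\begin{lem}\label{cont}
Let $Q_x\cup Q_y\subset S$. Let $A^m$ be random finite subsets of $S$, such that every open ball meeting $S$ meets $A^m$ with probability tending to one. Then $F(A^m)\to G_S(x)-G_S(y)$ in $L^1$.
\end{lem}

\begin{proof}
Fix a large $R$, and put $K=S\cap B(0,R)$ and $K^m=(A^m\cap B(0,R))\cup Q_x\subset K$. By Lemma \ref{local}, it suffices to prove that $G(x;K^m)\to G(x;K)$ in probability, and likewise for $y$. By passing to subsequences and using rational balls, we may assume that almost surely every open set meeting $S$ eventually meets $A^m$.

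For each open cell $H$ containing $x$, the sets $K^m\cap H$ then converge to $K\cap H$ in Hausdorff distance. By Lemma \ref{cut}(b) and dominated convergence, the laws of the first $t$ cuts converge in total variation. Also, because $K^m\subset K$, the indicator of $D(K^m\cap H)>r$ converges to that of $D(K\cap H)>r$. So $T_r$ converges in law, and by \eqref{time} its mean converges. The error in \eqref{renew} is at most $C(r/\delta)^{\beta/2}$ for all these sets. Let $r\to0$.
\end{proof}

In the next lemma the density may vary with $m$, as needed in Section 7. Its hypotheses hold when $f_m=f$, $x$ is regular and $\delta$ is small.

\begin{lem}\label{sample}
Let $A$ consist of $m$ independent points with density $f_m$, where $\sup_m\|f_m\|_\infty<\infty$. Put $\lambda=mf_m(x)$. Suppose that $\lambda\ge c\sqrt m$, that $c\lambda\le mf_m\le C\lambda$ on $Q_x$, and that $\int_{B(x,M\lambda^{-1/d})}|mf_m-\lambda|\to0$ for every $M$. Then for each $M\ge2$,
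\[
V(x;A)=G(x;A\cup Q_x)+\kappa\log\lambda+c_M+Z+W .
\]
Here $c_M$ depends only on $M$, $d$ and the rule, and $Z,W$ are functions of $A$ with
\[
\E Z=0,\qquad\limsup_m\E Z^2<\infty,\qquad\limsup_m\E|W|\le CM^{-1/20}.
\]
\end{lem}

\begin{proof}
Move $x$ to $0$ and dilate by $\lambda^{1/d}$. This leaves $V$ unchanged and adds $\kappa\log\lambda$ to $G$. The ball $Q_x$ becomes $Q=B(0,\delta')$, with $\delta'=\delta\lambda^{1/d}\to\infty$. The intensity of $A$ on $Q$ lies between $c$ and $C$.

Run the chain of $K=A\cup Q$ until $\sigma=T_M$. Let $A_t=A\cap K_t$, write $V(\cdot)=V(0;\cdot)$, and let $\E'$ denote expectation given $A$. Telescoping gives
\begin{equation}\label{tele}
V(A)=\E'\sigma+\E'V(A_\sigma)+\E'\sum_{t<\sigma}e_t,\qquad e_t=V(A_t)-1-\E'[V(A_{t+1})\mid K_t].
\end{equation}

\emph{Main terms.} By \eqref{renew}, $\E'\sigma=G(0;K)-\kappa d\log M+o(1)$, uniformly in $A$. Let $Y=|A\cap\bar B(0,M)|$, which has bounded second moment. We have $V(A_\sigma)\le CY$, so \eqref{renew} also gives
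\[
\E'V(A_\sigma)=\int V(A\cap MH)\,\Lambda(dH)+o(1)Y .
\]
By the integral hypothesis and Poisson approximation, $A\cap\bar B(0,M)$ converges in total variation to a Poisson process of unit intensity. Hence $\E V(A_\sigma)$ tends to a number $b_M$ that depends only on $M$, $d$ and the rule. Set $c_M=b_M-\kappa d\log M$ and $Z=\E'V(A_\sigma)-\E V(A_\sigma)$. It remains to bound the last term of \eqref{tele} in $L^1$.

\emph{A rare event.} Let $\mathcal G$ be the event that every ball of radius $\delta'/4$ inside $Q$ meets $A$. Then $\p(\mathcal G^c)\le Ce^{-c\sqrt m}$. While $D_t>4\delta'$, the diameter cannot halve without the loss of a sample point. Lemma \ref{shrink} and \eqref{time} thus give $\E'\sigma\le Cm$. Since also $V\le Cm$, the last term of \eqref{tele} is always $O(m)$, and $\mathcal G^c$ contributes $o(1)$.

\emph{One scale.} Work on $\mathcal G$. Fix $D=2^jM$ with $j\ge1$, and consider the times $t$ with $D/2<D_t\le D$. Define three distances:
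\begin{itemize}
\item $s_D$, the minimum of $1$ and all distances between points of $A\cap\bar B(0,D)$;
\item $\varepsilon_D$, the supremum of the radii of balls in $Q\cap\bar B(0,D)$ that miss $A$;
\item $\varrho$, the distance from $0$ to the nearest of the first $T_{D/2}$ cuts.
\end{itemize}
Put $\Delta_t=\TV(\mu_{K_t},\mu_{A_t})$. If $|A_t|\ge2$, then $e_t$ would vanish were the cut drawn from $\mu_{A_t}$. Otherwise $|e_t|=\Delta_t=1$. By \eqref{time}, every subset of $A_t$ has $V\le C\log(D/s_D)$. Therefore
\begin{equation}\label{et}
|e_t|\le C\Delta_t\log(D/s_D).
\end{equation}

Let $\rho=\min(\delta',\varrho)$ and $a=2\varepsilon_D/\rho$. The set $Q\cap K_t$ is convex and contains $B(0,\rho)$. If $a\le1$, then for each of its points $z$ it also contains $B((1-a)z,2\varepsilon_D)$. That ball contains a point of $A_t$, which is within $2a\min(\delta',D)$ of $z$. Lemma \ref{cut}(b) now yields
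\[
\Delta_t^2\le C\varepsilon_D/\min(D,\varrho).
\]
If $a>1$, then $\varrho<2\varepsilon_D$ and this bound is trivial. By \eqref{miss}, $\varrho\le\sqrt{\varepsilon_DD}$ has conditional probability at most $C(\varepsilon_D/D)^{1/4}$. So $\E'\max_t\Delta_t^2\le C(\varepsilon_D/D)^{1/4}$ over the times at this scale. With \eqref{time} and the Cauchy--Schwarz inequality,
\begin{equation}\label{tvsum}
\E'\sum_{t:\,D/2<D_t\le D}\Delta_t\le C(\varepsilon_D/D)^{1/8}.
\end{equation}

\emph{Averaging over the sample.} An empty ball of radius $\sqrt D$ contains an empty cube from a grid of side $c\sqrt D$. Hence $\p(\varepsilon_D>\sqrt D)\le CD^{d/2}e^{-cD^{d/2}}$, and
\begin{equation}\label{hole}
\E(\varepsilon_D/D)^{1/4}\le CD^{-1/8}.
\end{equation}
For $v\le1$, a union bound over pairs shows that $\p(s_D<v)$ is at most $CD^dv^d$ if $D<\delta'$. If $D\ge\delta'$, it is at most $Cm^2v^d\le CD^{4d}v^d$. In both cases $\E\log^2(D/s_D)\le C\log^2D$. By \eqref{et}--\eqref{hole}, this scale contributes at most $CD^{-1/16}\log D$. The sum over $j$ is at most $CM^{-1/20}$.
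\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\Gamma$ be the claimed limit. By Lemmas \ref{cont} and \ref{sample},
\[
V(x;A)-V(y;A)=\Gamma+Z+W,
\]
with $Z$ and $W$ as in Lemma \ref{sample}. The conditional mean of $\hat h(x)-\hat h(y)$ given the data is the average of this expression over all subsamples. A U-statistic of order $m$ has variance at most $m/n$ times that of its kernel \cite{Hoe}. So this average is within $\sqrt{(m/n)\E Z^2}+\E|W|$ of $\Gamma$ in $L^1$. Let $n\to\infty$, and then $M\to\infty$.

It remains to account for finitely many trees. In a single tree, $h(x)=h(y)$ unless some cut separates $x$ from $y$. Let $D_*$ be the diameter of the node where this happens, or $0$ if it never does. By \eqref{miss}, $\p(D_*>R)\le CR^{-1/2}$. Let $s$ be the least distance between points of $A$, so that $\p(s<v)\le Cm^2v^d$. By \eqref{time}, each remaining depth has conditional second moment at most $C(1+\log^+(D_*/s))^2$. Thus $\E(h(x)-h(y))^2\le C\log^2m$, and the Monte Carlo error has variance at most $C\log^2m/N\to0$.
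\end{proof}

\section{Height-Limited Scores and Their Limit}

\subsection{Capping the Trees}

Implementations usually stop at depth $\ell=\lceil\log_2m\rceil$. To the depth of a leaf holding $j$ points they add a correction $\bar c(j)=2\log j+c_0+o(1)$ \cite{LTZ,HKB}. Nothing ties the factor $2$ to $\kappa$, yet the limiting ranking is unchanged.

\begin{thm}\label{cap}
In the setting of Theorem \ref{main}, suppose also that $P$ has finite moments of all orders and that $m\log^2m/n\to0$. Then for the capped forest, in probability,
\[
\hat h(x)-\hat h(y)\longrightarrow\frac2\kappa\Big(\kappa\log\frac{f(x)}{f(y)}+G_S(x)-G_S(y)\Big).
\]
\end{thm}

\subsection{Proof of Theorem \ref{cap}}

We need the volume of the node at a fixed time. For a bounded open convex set $K\ni x$, let $\rho(K)$ be the radius of the largest ball about $x$ inside $K$, and put $\omega(K)=(D(K)/\rho(K))^{1/8}$.

\begin{lem}\label{shape}
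For such $K$, put $\Xi_t=\kappa\log\vol K_t+t-G(x;K)$. There are constants $\chi$, $C$ and $q<1$, depending only on $d$ and the rule, such that for $t\ge1$,
\[
\E\omega(K_t)\le C+Cq^t\omega(K),\qquad|\E\Xi_t-\chi|\le Cq^t\omega(K),\qquad\E\Xi_t^8\le Ct^4\omega(K).
\]
Moreover, $\kappa>1/\log2$.
\end{lem}

\begin{proof}
Take $x=0$, and let $r_i$ be the distance from $0$ to cut $i$. Then
\[
\omega(K_t)\le(D_t/\rho(K))^{1/8}+\sum_{i\le t}(D_t/D_i)^{1/8}(D_{i-1}/r_i)^{1/8}.
\]
Lemma \ref{shrink} gives $\E[(D_t/D_i)^{1/8}\mid K_i]\le Cq^{t-i}$, and Lemma \ref{cut}(a) gives $\E(D_{i-1}/r_i)^{1/8}\le C$. This proves the first bound.

Suppose $\omega(K)\le L$, and write $\rho=\rho(K)$. Consider $d+1$ cuts with directions as in \eqref{simplex} and offsets $b_i\in(4^{-i}\gamma\rho,2\cdot4^{-i}\gamma\rho)$. Before cut $i$, the node contains $B(0,4^{1-i}\gamma\rho)$. By Lemma \ref{cut}(c), each of these offsets has density at least $c(L)/\rho$. The final node is the simplex they bound. So the law of $K_{d+1}$, modulo dilations, dominates $c(L)$ times a fixed law.

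We use Harris' theorem in the following form \cite{HM}. Suppose a Markov kernel $\Pi$ satisfies $\Pi\omega\le\omega/2+C$, with $\omega\ge1$, and dominates a fixed nonzero measure on each sublevel set of $\omega$. Then $\Pi^j\varphi$ is within $C'q^j\omega$ of a constant whenever $|\varphi|\le\omega$, for some $q<1$ and $C'$. A sufficiently high power of our kernel, on sets modulo dilations, meets these conditions. By \eqref{scale} and \eqref{size}, the function $\varphi(K)=\kappa\log\vol K-G(0;K)$ is dilation invariant and $O(1+\log\omega(K))$. Hence $|\E\varphi(K_t)-\chi|\le Cq^t\omega(K)$ for some $\chi$.

By \eqref{harm}, $\Xi_t-\varphi(K_t)$ is a martingale starting at $0$, which gives the second bound. By \eqref{size}, its increments are $O(1+\log\omega(K_t)+\log^+(D_t/r_{t+1}))$. Their eighth moments are at most $C\omega(K)$, and Burkholder's inequality gives the third bound.

Finally, let $K$ be the unit ball and let $x$ be uniform in it. Given $K_t$, the point $x$ is uniform in $K_t$. So $\E\log(\vol K_t/\vol K_{t+1})$ is the mean binary entropy of the split of volume. With probability at least $\xi^d$, the offset is within $\xi|J|$ of the lower end of $J$. The lower piece then lies within a fraction $d\xi$ of one end of the width of $K_t$ in some direction. This direction is $\theta$ for the range rule, and the coordinate of the longest summand for the box rule. By convexity, the piece has volume fraction at most $1-(1-d\xi)^d\le d^2\xi$. With $\xi=1/(4d^2)$, the mean entropy is at most $\log2-c$. The second bound gives $\E\log\vol K_t=-t/\kappa+O(1)$, so $1/\kappa\le\log2-c$.
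\end{proof}

\begin{proof}[Proof of Theorem \ref{cap}]
Capped scores are $O(\log m)$, so the forest has variance $O((m/n+1/N)\log^2m)\to0$. It suffices to find the mean of a single tree.

Run the chain of $K=A\cup Q_x$, and put $\sigma=T_{\delta/2}$. The node $K_\sigma$ is open and convex. By \eqref{miss} and \eqref{size}, given $A$, the mean of $\omega(K_\sigma)$ and the eighth moment of $G(x;K_\sigma)$ are at most $C$. On $\{\sigma\le\ell/2\}$, Lemma \ref{shape} started from $K_\sigma$ gives
\begin{equation}\label{volume}
\kappa\log\vol K_\ell=\sigma+G(x;K_\sigma)-\ell+\Xi_{\ell-\sigma}.
\end{equation}
Since $\kappa>1/\log2$, we can fix a small $\epsilon>0$ with $\ell/\kappa\le(1-2\epsilon)\log m$ for large $m$. Outside an event of probability $O(\ell^{-4})$, all of the following hold.
\begin{enumerate}
\item The event $\mathcal D=\{A\subset B(0,m^\epsilon)\}$ occurs, by the moment assumption.
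\item We have $\sigma\le\ell/2$. Indeed, on $\mathcal D$ the time $\sigma/t_0$ is dominated by a sum of $O(\epsilon\log m)$ independent geometric variables, and a Chernoff bound applies.
\item We have $\vol K_\ell\ge m^{\epsilon-1}$, by \eqref{volume} and the eighth moment bounds.
\item Under stepwise maximal coupling, the tree on $A$ makes the same first $\ell$ cuts. Indeed, item 3 gives $D_\ell>M\lambda^{-1/d}$ with $M=m^{\epsilon/(2d)}$ and $\lambda=mf(x)$. By \eqref{tvsum} and \eqref{hole}, the coupling fails above this scale with probability at most $CM^{-1/16}+\p(\mathcal G^c)$.
\item We have $|A\cap K_\ell|=(1+O(m^{-\epsilon/4}))\,mP(K_\ell)$. The chain depends on $A$ only through $A\setminus Q_x$, so this count is conditionally binomial. Apply Chebyshev's inequality to it and to $|A\cap Q_x|$.
\end{enumerate}
When they hold, the score is $\ell+c_0+2\log(mP(K_\ell))+o(1)$. The variable $\log(P(K_\ell)/\vol K_\ell)$ is then bounded. It tends to $\log f(x)$ in probability, because $x$ is regular, $D_\ell\to0$ and $\omega(K_\ell)$ is tight.

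The capped score, $\Xi_{\ell-\sigma}\mathbf 1_{\{\sigma\le\ell/2\}}$ and $(\sigma+G(x;K_\sigma))\mathbf 1_{\mathcal D}$ all have $L^2$ norm $O(\ell)$. The exceptional event therefore changes their means by $o(1)$. By \eqref{volume}, \eqref{harm} and Lemma \ref{shape}, the mean score is
\[
\ell+c_0+2\log(mf(x))+\frac2\kappa\big(\E[G(x;A\cup Q_x);\mathcal D]-\ell+\chi\big)+o(1).
\]
Subtract the same expression for $y$, and use Lemmas \ref{local} and \ref{cont}.
\end{proof}

\section{Supports with a Boundary and Inconsistency}

\subsection{Separated Clusters}

The support term can cancel the information in the density.

\begin{prop}\label{two}
Let $P$ put mass $w_i$ uniformly on $\bar B(z_i,r_i)$, for $i=1,2$. If $|z_1-z_2|$ is large enough, then for all $x_i\in B(z_i,r_i/2)$ the limit in Theorem \ref{main} of $\hat h(x_1)-\hat h(x_2)$ is within $C(d)$ of $\kappa\log(w_1/w_2)$.
\end{prop}

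\begin{proof}
Put $R=|z_1-z_2|$ and $g=G(x_1;S)-G(x_2;S)$. Let $g_0$ be the same difference with $S$ replaced in each term by the ball containing the point. By \eqref{scale} and \eqref{size}, $g_0$ is within $C(d)$ of $\kappa d\log(r_1/r_2)$.

As in Lemma \ref{shrink}, the first cut separates the balls with probability $q_1\ge c$. It meets one of them with probability $q_2=O(R^{-1/2})$. Otherwise it changes nothing. By \eqref{harm}, \eqref{size} and the Cauchy--Schwarz inequality,
\[
g=(1-q_1-q_2)g+q_1g_0+O(R^{-1/4}\log R).
\]
So $g-g_0\to0$ uniformly as $R\to\infty$. Finally, $f(x_1)r_1^d/(f(x_2)r_2^d)=w_1/w_2$.
\end{proof}

A light, distant cluster is thus declared the more anomalous one, however dense it is.

\subsection{General Supports under the Range Rule}

\begin{thm}\label{converse}
Use the range rule, and let $S\ne\R^d$ be nonempty and equal to the closure of its interior. There is a boundary point $z$ such that $G_S(x)\to-\infty$ as $x\to z$. Consequently, for some bounded density with support $S$, continuous and positive on $S$, the limiting score reverses the density order on a set of pairs of positive probability.
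\end{thm}

\begin{proof}
\emph{Monotonicity.} Place the query at $0$, and write $G(K)=G(0;K)$. Let $K\subset L$ be bounded neighborhoods of $0$. Use the same $\theta$ for both, and draw the offset for $L$. If it lies in $I_\theta(K)$, use it for $K$ too. Otherwise it leaves all of $K$ on the side of $0$, and we draw a fresh offset for $K$. Both chains have the correct law, and $K_t\subset L_t$ for all $t$. Hence $G(K)\le G(L)$, and by \eqref{harm}, $G(L_t)-G(K_t)$ is a nonnegative martingale.

\emph{Flat sets.} By \eqref{miss}, fix $b_0\in(0,1)$ so that the first $T_1$ cuts of any chain miss $B(0,b_0)$ with probability at least $1/2$. Put $b_i=2^{-i}b_0$, and fix a unit vector $e$. Choose spherical caps $\Theta_1,\dots,\Theta_d$ within distance $b_d/2$ of $e$, and $R_0\ge1$, such that
\[
\{w:\ e\cdot w\ge-1,\ \theta_i\cdot w\le1\text{ for all }i\}\subset B(0,R_0)\qquad\text{whenever }\theta_i\in\Theta_i .
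\]
Small caps about a basis whose positive cone contains $e$ in its interior will do. Put $\epsilon=b_d/(2R_0)$.

For $0<v\le1$, call $K$ \emph{flat down to} $v$ if $K\cap\bar B(0,s)\subset\{e\cdot w\ge-\epsilon s\}$ for every $s\in[v,1]$. Let $\psi(v)\ge0$ be the infimum of $G(L)-G(K)$ over pairs $K\subset L$ as above, with $L\supset B(0,1)$ and $K$ flat down to $v$. As $v\downarrow0$ it increases to a limit $\psi_*$. We show that $\psi_*=\infty$.

Run such a pair until $L$ has diameter at most $1$. With probability at least $1/2$, $L$ still contains $B(0,b_0)$. Then take $d$ more steps. In step $i$, with probability at least $c$, we have $\theta\in\Theta_i$ and the offset for $L$ lies in $(-b_{i-1},-b_i)$. In that case $L$ retains $B(0,b_i)$. On $K$ we have $\theta\cdot w\ge-\epsilon-b_d/2\ge-b_i$, so $K$ draws a fresh offset. With probability at least $\epsilon$, the new $K$ lies in $\{\theta\cdot w\le\epsilon\}$: either it did so already, or an offset in $(0,\epsilon)$ achieves this. Thus, on an event $E$ of probability at least $p_2(d)>0$, the final pair $(K',L')$ satisfies
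\[
K'\subset B(0,R_0\epsilon)=B(0,b_d/2)\subset L'/2 .
\]
Put $L''=L'/2$ on $E$, and $L''=L'$ otherwise. Optional stopping and \eqref{scale} give
\[
G(L)-G(K)\ge p_2\kappa d\log2+\E[G(L'')-G(K')].
\]
By \eqref{miss} and $d$ applications of Lemma \ref{cut}(a), $L''$ contains $B(0,u)$ with probability at least $1-\pi(u)$, where $\pi(u)\to0$ as $u\to0$, uniformly over pairs. When it does, and $v\le u\le1$, the pair $(K'/u,L''/u)$ is admissible for $\psi(v/u)$. So
\[
\psi(v)\ge p_2\kappa d\log2+(1-\pi(u))\psi(v/u).
\]
Letting $v\to0$ and then $u\to0$ gives $\psi_*\ge p_2\kappa d\log2+\psi_*$. Hence $\psi_*=\infty$.

\emph{The boundary point.} Take $w_0\notin S$, and let $z$ be a nearest point of $S$. Put $r_0=|z-w_0|$ and $e=(z-w_0)/r_0$. Every $w\in S$ satisfies $e\cdot(w-z)\ge-|w-z|^2/(2r_0)$. Fix an interior point $y$, and $\delta\le\epsilon r_0/4$ with $Q_y\subset S$. For an interior point $x$, and $2|x-z|/\epsilon\le s\le\delta$, it follows that
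\[
e\cdot(w-x)\ge-|x-z|-2s^2/r_0\ge-\epsilon s\qquad\text{on }S\cap\bar B(x,s).
\]
Let $K=S\cap B(0,R)$ with $R$ large. Then $(K-x)/\delta$ is flat down to $v=2|x-z|/(\epsilon\delta)$. Comparing $K$ with $K\cup Q_x$ gives
\[
G(x;K)-G(y;K)\le F(K)-\psi(v)\le C-\psi(v),
\]
uniformly in $R$ and in $x$ near $z$, by Lemma \ref{local}. This proves the first claim.

For the second, restrict to $S$ a bounded, positive, continuous, integrable function that is larger at $z$ than at $y$, and normalize it. By Lemma \ref{local}, $G_S$ is bounded near $y$. Interior points close enough to $z$ thus have higher density, and lower limiting score, than points close to $y$.
\end{proof}

\section{Padded Isolation Forest Algorithm}

The support enters only through $G_S$, and a little noise makes the support equal to $\R^d$. The following algorithm uses this observation.

\medskip
\noindent\rule{\linewidth}{1pt}

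\noindent\textbf{Algorithm 1: Padded Extended Isolation Forest}

\noindent\textbf{1. Input:} Training points $X_1,\dots,X_n$, independent nominal points $X'_1,\dots,X'_k$, a level $\alpha\in(0,1)$ and a test point $\eta$.

\noindent\textbf{2. Training:} For each of $N$ trees, draw a subsample of size $m$. Independently replace each of its points, with probability $m^{-1/2}$, by a standard Gaussian vector. Grow the tree fully.

\noindent\textbf{3. Testing:} Report an anomaly if $\hat p(\eta)<\alpha$, where
\[
\hat p(\eta)=\frac{1+\#\{i:\hat h(X'_i)\le\hat h(\eta)\}}{k+1}.
\]
\noindent\rule{\linewidth}{1pt}
\medskip

The last step is the conversion of a score to a $p$-value by ranking, as used for nearest neighbor scores in \cite{ZS,RSQ}. By exchangeability, the false alarm probability is at most $\alpha$ at every sample size.

\begin{thm}\label{pad}
Let $f$ be bounded. Suppose that almost every point of $S$ is regular and that $f(X_1)$ has no atoms. Assume \eqref{regime} and $k\to\infty$. Then Algorithm 1 satisfies $\hat p(\eta)\to p(\eta)$ in probability, for Lebesgue almost every $\eta\in\R^d$. For every probability measure $P_1$ with a density,
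\[
P_1\big(\{\hat p\ge\alpha\}\,\triangle\,\{p\ge\alpha\}\big)\to0\qquad\text{in probability.}
\]
If $S=\R^d$, the same holds without padding, both for fully grown trees and, under the hypotheses of Theorem \ref{cap}, for capped trees.
\end{thm}

\begin{proof}
A padded subsample consists of independent points with density $f_m=(1-m^{-1/2})f+m^{-1/2}\phi$, where $\phi$ is the Gaussian density. It satisfies the hypothesis of Lemma \ref{cont} with $\R^d$ in place of $S$. Lemma \ref{sample} applies at every regular point. It also applies at every $x\notin S$, where $\lambda=\sqrt m\,\phi(x)$. Repeat the proof of Theorem \ref{main}, averaging the kernel of the U-statistic over the replacements. For any two such points this gives
\[
\hat h(x)-\hat h(y)-\kappa\log\frac{f_m(x)}{f_m(y)}\to0\qquad\text{in probability.}
\]
Let $\eta$ be regular or outside $S$. For $P$-almost every $x$, the point $x$ is regular and $f(x)\ne f(\eta)$. The indicator of $\hat h(x)\le\hat h(\eta)$ then converges in probability to that of $f(x)\le f(\eta)$. By dominated convergence, $P\{x:\hat h(x)\le\hat h(\eta)\}\to p(\eta)$ in $L^1$. Its empirical version $\hat p(\eta)$ differs from it by $O(k^{-1/2})$ in $L^2$.

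The set $\{p=\alpha\}$ is Lebesgue null, so integrating over $\eta$ proves the second claim. When $S=\R^d$, the same argument applies without padding, by Theorems \ref{main} and \ref{cap}.
\end{proof}

\noindent\textbf{Remark 1:}
Regularity can be dropped when $S$ lies in a known bounded set $\Omega$. Let $g$ be a positive continuous density that equals its maximum throughout $\Omega$. Replace each training point, with probability $1/2$, by a draw from $g$, and use no further padding. The density $(f+g)/2$ has support $\R^d$, and almost every point is regular for it. It orders a point with $f>0$ against any other point exactly as $f$ does. By Theorem \ref{main}, the conclusion of Theorem \ref{pad} then holds for every bounded measurable $f$ on $\Omega$ such that $f(X_1)$ has no atoms.

\medskip
\noindent\textbf{Remark 2:}
Artificial points also appear in the classification approach to anomaly detection \cite{SHS}, where they form a second class. Here they carry no labels. They only prevent the cuts from adapting to the boundary of the support.

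\section{Conclusions}

We have identified the large sample ranking of the extended isolation forest in every dimension $d\ge2$. The forest orders points by $f\,e^{G_S/\kappa}$, where the second factor depends only on the support. For densities supported on the whole space this is the density order, and for fully grown trees the tails play no role. On other supports the order can be wrong, and padding restores it.

Three questions remain. We have not determined the value of $\kappa$ or a rate of convergence. For the box rule, we prove inconsistency for separated clusters, but not for every support with a boundary.

\begin{thebibliography}{99}
\bibitem{DF} S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. \emph{STOC}, 2008.
\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 2011.
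\bibitem{HKB} S. Hariri, M. Carrasco Kind and R. J. Brunner. Extended isolation forest. \emph{IEEE Trans. Knowl. Data Eng.} 33, 2021. arXiv:1811.02141.
\bibitem{Hoe} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{JST} S. Jain, A. Seth and Y. Tomar. Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656, 2026.
\bibitem{LBST} J. Lesouple, C. Baudoin, M. Spigai and J.-Y. Tourneret. Generalized isolation forest for anomaly detection. \emph{Pattern Recognition Letters} 149, 2021.
\bibitem{LTZ} F. T. Liu, K. M. Ting and Z.-H. Zhou. Isolation forest. \emph{ICDM}, 2008.
\bibitem{MN} S. Mart\'inez and W. Nagel. STIT tessellations have trivial tail $\sigma$-algebra. \emph{Adv. Appl. Probab.} 46, 2014.
\bibitem{MRR} F. A. Morales, J. M. Ram\'irez and E. A. Ramos. A mathematical assessment of the isolation random forest method for anomaly detection in big data. arXiv:2004.04512, 2020.
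\bibitem{NW} W. Nagel and V. Weiss. Crack STIT tessellations: characterization of stationary random tessellations stable with respect to iteration. \emph{Adv. Appl. Probab.} 37, 2005.
\bibitem{Pel} B. Pelletier. On the statistical properties of the isolation forest anomaly detection method. \emph{Electron. J. Statist.} 18(2):4322--4381, 2024.
\bibitem{RSQ} J. Root, V. Saligrama and J. Qian. Learning minimum volume sets and anomaly detectors from KNN graphs. arXiv:1601.06105, 2016.
\bibitem{SN} C. Scott and R. Nowak. Learning minimum volume sets. \emph{JMLR} 7, 2006.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. A classification framework for anomaly detection. \emph{JMLR} 6, 2005.
\bibitem{ZS} M. Zhao and V. Saligrama. Anomaly detection with score functions based on nearest neighbor graphs. \emph{NIPS}, 2009.
\bibitem{Zheng} Q.-C. Zheng, S.-Q. Zhang, S.-H. Lyu, Y. Jiang and Z.-H. Zhou. Theoretical investigation on inductive bias of isolation forest. \emph{ICML}, 2026. arXiv:2505.12825.
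\end{thebibliography}

\end{document}
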